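# Free Energy and Latent-Variable Accuracy of Bayesian Networks at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of Bayesian latent-variable estimation is a difference of two free energies. Their known expansions fix the network and let the sample size $n$ diverge, although the number of parameters grows exponentially with the dimension of the latent variable. We prove a formula that holds for every $n$ and every binary Bayesian network with hidden nodes, without regularity or identifiability. With $d$ parameters, $\Delta$ nodes and Fisher information $I$, the free energy is $\frac12\ln\det(\mathrm{Id}+nI)$, with a mean absolute remainder $O(d\ln(\Delta+\ln nd))$ when the true parameter is drawn from the prior. The result covers all polynomial models with nonnegative coefficients, and in that class the factor $d\ln\Delta$ is unavoidable. We then consider two-layered networks with proportionally many hidden and observable nodes. For these we obtain explicit limits of all five of Yamazaki's error functions, including those for partial targets and redundant dimensions.

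**Keywords:** unsupervised learning, Bayesian networks, free energy, Fisher information, real algebraic geometry

## 1 Introduction

A network with hidden nodes is usually trained in order to learn about those nodes. Yamazaki [1, 2, 3] measured the accuracy of this task by a Kullback–Leibler (KL) divergence between distributions of the latent variables, and wrote it as a difference of free energies. For a fixed model and $n\to\infty$, the free energy is determined by the Fisher information in the regular case [4] and by a zeta function in the singular case [5]. For multidimensional latent variables, the error is accordingly governed by $\frac1{2n}\ln\det I_{XY}I_X^{-1}$ in the regular case, and redundant dimensions can add a term of order $\ln n/n$ [3].

The remainders in these expansions depend on the network in an uncontrolled way. This matters most for multidimensional latent variables. A two-layered network with $K$ hidden and $M$ observable nodes has more than $2^KM$ parameters, and its Fisher matrix has exponentially small eigenvalues. The expansions do not say when they become valid, what happens before that, or how the error grows with the number of estimated dimensions.

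Several results address finite $n$. High-dimensional Laplace approximations require a well-separated mode and a sample size much larger than the dimension [6]. Haussler and Opper [7] bound the average free energy by integrals of Hellinger and KL neighborhoods, which remain to be evaluated. Inequalities of Efroimovich type [8, 9] give upper bounds through integrated Fisher information. The approximation of mutual information by the expected log-determinant [10] can fail outside the asymptotic regime [11]. The regularized determinant $\det(\mathrm{Id}+nI)$ has been proposed as the basis of an effective dimension [12]. We know of no two-sided theorem that relates it to the free energy of a high-dimensional latent-variable model.

The present paper proves such a theorem. Its main ingredient is a weighted covering bound for polynomial maps, in the spirit of Yomdin's quantitative Sard theorem [13] and of covering bounds for algebraic varieties [14]. Our bound follows the Jacobian at each point, does not depend on the ambient dimension, and avoids a loss of $\ln d$ per parameter. Such a loss would be as large as the main term whenever $n$ is polynomial in $d$.

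We apply the theorem to two-layered networks with $K$ proportional to $M$. The closest earlier work in this regime is that of Romanov, Bendory and Ordentlich [15]. They showed that an equally weighted random Gaussian mixture becomes harder to learn without labels once its rate exceeds channel capacity. Here the weights are exponentially unequal, and we determine the leading coefficient of the error.

Sections 2 and 3 define the estimation and its error functions. Section 4 proves the finite-sample formula, and Section 5 evaluates it in two-layered networks. Sections 6 and 7 contain a discussion and conclusions.

## 2 Bayesian Estimation in Polynomial Models

Let $x$ take finitely many values and let $w\in(0,1)^d$. We call $p(x|w)$ a *polynomial model of degree* $\Delta\ge1$ if each probability is a polynomial in the quantities $w_i$ and $1-w_i$, with nonnegative coefficients and total degree at most $\Delta$. The prior $\varphi$ is a product of beta distributions whose hyperparameters lie in a fixed compact subset of $(0,\infty)$. The letter $C$ denotes constants that depend only on this subset.

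In a binary Bayesian network, let $w$ list the entries of the conditional probability tables (CPTs). Every marginal distribution is then a polynomial model, with $\Delta$ equal to the number of nodes. Nodes with boundedly many states and Dirichlet priors are covered by stick-breaking coordinates.

The *true network* has observable nodes $x$, hidden nodes $y^{(1)}=(y_1,\dots,y_{K^*})$, and distribution $q=p(\cdot|w)$. We write $\mathbb E_w$ for the average over $w\sim\varphi$.

The *learning network* has $K-K^*\ge0$ further binary hidden root nodes $y^{(2)}$ with beta priors. They may be parents of any of the original nodes. Each row of an enlarged CPT receives an independent copy of the prior of the original row.

Let $Z$ denote the marginal likelihood of the learning network, and $Z^*$ that of the true architecture. Given $n$ independent observations $X^n$, the Bayesian estimate of the latent variables is
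$$p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n).$$

## 3 Error Functions

Let $y^{(11)}=(y_1,\dots,y_{K_t})$ be a partial target. Write $Y_1^n$, $Y_2^n$, $Y_{11}^n$ for the samples of $y^{(1)}$, $y^{(2)}$, $y^{(11)}$. For $A\in\{X,XY_{11},XY_1\}$, define the free energy
$$F_A=\mathbb E\Big[\ln\frac{q(A^n)}{Z(A^n)}\,\Big|\,w\Big].$$
Define $F_{XY_1C}$ like $F_{XY_1}$, but with denominator $Z(X^n,Y_1^n,Y_2^n=1)$. Replacing $Z$ by $Z^*$ gives $F_A^*$, and we set $F^*_{XY_1C}=F^*_{XY_1}$.

Each error function of [3] is $1/n$ times the expected KL divergence from the true conditional distribution of the target to its estimate:

| Error | Case | Estimate | $n\times$ error |
|---|---|---|---|
| $D_{n1}$ | $K=K^*$ | $p(Y_1^n\mid X^n)$ | $F_{XY_1}-F_X$ |
| $D_{n2}$ | $K=K^*$ | $p(Y_{11}^n\mid X^n)$ | $F_{XY_{11}}-F_X$ |
| $D_{r1}$ | $K>K^*$ | $p(Y_1^n,Y_2^n=1\mid X^n)$ | $F_{XY_1C}-F_X$ |
| $D_{r2}$ | $K>K^*$ | $p(Y_1^n\mid X^n)$ | $F_{XY_1}-F_X$ |
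| $D_{r3}$ | $K>K^*$ | $p(Y_{11}^n\mid X^n)$ | $F_{XY_{11}}-F_X$ |

The "eliminating way" of [3] bounds the effect of redundancy for every $n$.

**Lemma 1.** For each of the four free energies, $\mathbb E_w|F_A-F_A^*|\le C(K-K^*)\ln(n+1)$.

**(Proof):** Let $e^{-c_n}$ be the prior probability of $Y_2^n=1$. The beta integral gives $c_n\le C(K-K^*)\ln(n+1)$, and
$$Z(X^n,Y_1^n,Y_2^n=1)=e^{-c_n}Z^*(X^n,Y_1^n).$$
Each denominator is therefore at least $e^{-c_n}$ times its starred version, so $F_A-F_A^*\le c_n$. The mean of this difference is a KL divergence from $Z^*$ to a measure of mass at most one, so it is nonnegative. Hence the mean absolute difference is at most $2c_n$. **(End of Proof)**

## 4 Finite-Sample Analysis of the Error Functions

### 4.1 Free Energy and Errors

For a polynomial model with Fisher matrix $I(w)$, put
$$F(w)=\mathrm{KL}\Big(p_w^{n}\,\Big\|\int p_{w'}^{n}\,\varphi(w')dw'\Big),\qquad \Lambda(w)=\tfrac12\ln\det(\mathrm{Id}+nI(w)),$$
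where $p_w^n$ is the law of $n$ observations.

**Theorem 2.** For every polynomial model of degree $\Delta$ with $d$ parameters, and every $n\ge1$,
$$\mathbb E_w|F(w)-\Lambda(w)|\le Cd\ln\big(2+\Delta+\ln(nd)\big).$$

Let $\Lambda_A$ be computed from the Fisher matrix $I_A$ of the marginal model for $A$ in the *true* architecture, and let $d$ and $\Delta$ refer to that architecture. Theorem 2 and Lemma 1 give the following.

**Corollary 3.** Let $A=XY_1$ for $D=D_{n1},D_{r1},D_{r2}$, and let $A=XY_{11}$ for $D=D_{n2},D_{r3}$. For every $n\ge1$,
$$\mathbb E_w\Big|nD-\frac12\ln\frac{\det(\mathrm{Id}+nI_A)}{\det(\mathrm{Id}+nI_X)}\Big|\le Cd\ln\big(2+\Delta+\ln(nd)\big)+C(K-K^*)\ln(n+1).$$

The proof of Theorem 2 rests on two geometric lemmas. For a smooth map $f$ with derivative $f'$, write
$$J_f=\det(\mathrm{Id}+f'^{\top}f')^{1/2}.$$

### 4.2 An Area Bound

The first lemma is a Gaussian form of Crofton's argument.

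**Lemma 4.** Let $O\subset[-2,2]^d$ be open and let $f:O\to\mathbb R^N$ be smooth. Suppose that any $d$ affine equations in $(z,f(z))$ have at most $\delta$ nondegenerate solutions $z\in O$. Then, for $s\ge1$ and $c\in\mathbb R^N$,
$$\int_O J_f(z)\,e^{-|f(z)-c|^2/s}dz\le\delta\,(Cs)^{d/2}.$$

**(Proof):** Put $\Psi(z)=(z,f(z)-c)$, and let $W$ be a $d\times(d+N)$ standard Gaussian matrix. For each $W$, the area formula gives
$$\int_O|\det W\Psi'|\,(\pi ds)^{-d/2}e^{-|W\Psi|^2/(ds)}dz\le\delta .$$
Average over $W$ and apply $\mathbb Ee^V\ge e^{\mathbb EV}$ to the integrand. We have $\mathbb E|W\Psi|^2=d|\Psi|^2$ and
$$\mathbb E\ln|\det W\Psi'|=\ln J_f+\tfrac12\sum_{i=1}^d\mathbb E\ln\chi_i^2\ge\ln J_f+\tfrac d2\ln d-Cd .$$
The powers of $d$ cancel, and $|z|^2\le4d$ completes the proof. **(End of Proof)**

### 4.3 A Weighted Covering

**Lemma 5.** Let $f:\mathbb R^d\to\mathbb R^N$ be a polynomial map of degree at most $\Delta$, with $|f|\le A$ on $[-1,1]^d$ and $A\ge1$. Put $\ell=2+\Delta+\ln(dA)$. There are finitely many points $z_i\in[-1,1]^d$ and probabilities $\omega_i$ such that every $z\in[-1,1]^d$ has an index $i$ with
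$$|f(z)-f(z_i)|^2\le d,\qquad -\ln\omega_i\le\ln J_f(z)+Cd\ln\ell .$$
Moreover, $\ln J_f\le Cd\ell$ on the cube.

We penalize a least-squares fit by the log-Jacobian, as in [16], and integrate over its critical points, as in the Aleksandrov–Bakelman–Pucci method for submanifolds [17]. The determinant has degree of order $d\Delta$, which is too large for Bézout's theorem to be useful. We therefore replace its logarithm by a randomized trace estimate [18]. Two published results are used.

- *Hanson–Wright inequality* [19]. For a vector $\varepsilon$ of independent uniform signs and a symmetric matrix $B$,
$$\Pr(|\varepsilon^\top B\varepsilon-\operatorname{tr}B|>t)\le2\exp\big(-c\min\{t^2/\|B\|_{\rm HS}^2,\ t/\|B\|\}\big).$$
- *Two-homogeneous Bézout theorem* [20]. Suppose $n_1+n_2$ polynomials on $\mathbb C^{n_1}\times\mathbb C^{n_2}$ have bidegrees at most $(p_i,q_i)$. The number of their isolated common zeros is at most the coefficient of $s^{n_1}t^{n_2}$ in $\prod_i(p_is+q_it)$.

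**(Proof of Lemma 5):** Let $O=(-2,2)^d$ and put
$$\Phi(z)=(z,\ell f(z)),\qquad G=\ell^2f'^\top f',\qquad H=\Phi'^\top\Phi'=\mathrm{Id}+G .$$
Then $J:=(\det H)^{1/2}\le\ell^dJ_f$.

Chebyshev's growth bound along lines through the origin gives $|f|\le4^\Delta A$ on $O$. Markov's inequality for polynomials then bounds the first and second partial derivatives by $\Delta^44^\Delta A$. After enlarging $\ell$ by a bounded factor, we may thus assume the following:

- $\ell\ge16$ is an integer, and $\|G\|\le e^\ell$ on $O$;
- $G$ is $e^\ell$-Lipschitz from the maximum norm to the operator norm;
- a subset of $[-1,1]^d$ whose $f$-images are $\sqrt d$-separated has at most $e^{\ell d}$ points.

In particular, $\ln J_f\le Cd\ell$.

*Step 1: a substitute for $\ln J$.* Comparison with $\int_0^\infty x/(x+e^s)\,ds=\ln(1+x)$ shows that
$$B(z)=\sum_{j=0}^{\ell}\big\{\mathrm{Id}-(\mathrm{Id}+e^{-j}G)^{-1}\big\}$$
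satisfies $|\operatorname{tr}B-2\ln J|\le d$. Also $\|B\|\le\ell+1$, and $B$ is $(\ell+1)e^\ell$-Lipschitz.

For independent sign vectors $\varepsilon_1,\dots,\varepsilon_m$, put $\hat t(z)=m^{-1}\sum_i\varepsilon_i^\top B(z)\varepsilon_i$. At a fixed $z$,
$$\Pr(|\hat t-\operatorname{tr}B|>d)\le2e^{-cmd/(\ell+1)^2}.$$
The cube $O$ has an $e^{-2\ell}$-net with at most $e^{3\ell d}$ points. Moving to the nearest net point changes each of $\hat t$ and $\operatorname{tr}B$ by at most $d$. With $m=\lceil C\ell^3\rceil$, we can therefore fix signs for which $|\hat t-2\ln J|\le4d$ throughout $O$. Define
$$U(z)=\tfrac12\hat t(z)+2d+\sum_{i=1}^d\frac1{4-z_i^2}.$$
Then $U\to\infty$ at the boundary of $O$, and
$$U\ge\ln J\ \text{ on }O,\qquad U\le\ln J+5d\ \text{ on }[-1,1]^d.\tag{1}$$

By construction, $U=\text{const}-e_0^\top R(z)^{-1}e_0$ for a constant vector $e_0$ and a symmetric block-diagonal matrix $R(z)$. Its blocks are copies of $\mathrm{Id}+e^{-j}G$ and the scalars $z_i^2-4$. Thus $R$ is invertible on $O$, has size $N_1\le C\ell^4d$, and has entries of degree at most $2\Delta$.

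*Step 2: integration over critical points.* Let $\mathcal N$ be the standard Gaussian density on $\mathbb R^{d+N}$, and set
$$S=\int\max_{z\in O}\mathcal N(Y-\Phi(z))\,e^{-U(z)}\,dY .$$
The maximum is attained. At a maximizer, $\zeta=Y-\Phi(z)$ lies in the affine space
$$\mathcal A_z=\{\zeta:\Phi'(z)^\top\zeta=\nabla U(z)\}.$$

These spaces are parallel to the normal spaces of $\Phi$. In an orthonormal frame of tangent and normal vectors, the map $(z,\zeta)\mapsto\Phi(z)+\zeta$ has a block-triangular derivative. Its Jacobian with respect to $dz\,d\zeta$ is
$$T(z,\zeta)=J^{-1}|\det(H+\Phi'^\top\zeta')|,$$
where $\zeta(\cdot)$ is any smooth section of $\mathcal A$ through the point. The section does not matter, because differentiating the constraint gives $\Phi'^\top\zeta'=\nabla^2U-\sum_i\zeta_i\nabla^2\Phi_i$. By the area formula,
$$S\le\int_Oe^{-U(z)}\int_{\mathcal A_z}\mathcal N(\zeta)T(z,\zeta)\,d\zeta\,dz.\tag{2}$$

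For $\xi\in\mathbb R^{d+N}$, put
$$v_\xi=H^{-1}(\nabla U-\Phi'^\top\xi),\qquad\Theta_\xi=\Phi'v_\xi .$$
Then $\xi+\Theta_\xi(z)$ is the orthogonal projection of $\xi$ onto $\mathcal A_z$, and we use it as the section. Write $s_i$ for singular values. Since $\|H^{-1}\Phi'^\top\|\le1$,
$$T(z,\xi+\Theta_\xi)=J\,|\det(\mathrm{Id}+H^{-1}\Phi'^\top\Theta_\xi')|\le J\prod_{i=1}^d\big(1+s_i(\Theta_\xi')\big)\le2^{d/2}J\,J_{\Theta_\xi}.$$

Let $\xi$ be standard Gaussian, and let $\xi_{\parallel}$ be its projection onto the range of $\Phi'(z)$. We have $\Theta_\xi=\Theta_0-\xi_\parallel$. The vector $\xi+\Theta_\xi(z)$ is independent of $\xi_\parallel$, and $\mathbb Ee^{-|\xi_\parallel|^2/2}=2^{-d/2}$. Hence the inner integral in (2) equals
$$(2\pi)^{-d/2}e^{-|\Theta_0|^2/2}\,\mathbb E_\xi T=\pi^{-d/2}\,\mathbb E_\xi\big[Te^{-(|\Theta_0|^2+|\xi_\parallel|^2)/2}\big]\le J\,\mathbb E_\xi\big[J_{\Theta_\xi}e^{-|\Theta_\xi|^2/4}\big].$$
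By (1), it follows that
$$S\le\mathbb E_\xi\int_OJ_{\Theta_\xi}e^{-|\Theta_\xi|^2/4}dz.\tag{3}$$

*Step 3: counting solutions.* Fix $\xi$ and $d$ affine equations in $(z,\Theta_\xi(z))$. Introduce unknowns $v\in\mathbb R^d$ and $y\in\mathbb R^{N_1}$, replace $\Theta_\xi$ by $\Phi'v$, and adjoin the equations
$$R(z)y=e_0,\qquad Hv+\Phi'^\top\xi=\big(y^\top(\partial_iR)y\big)_{i\le d}.$$
Since $R$ and $H$ are invertible, each nondegenerate solution $z$ lifts to a nondegenerate solution of the enlarged system.

Group the unknowns as $(z,v)$ and $y$. There are $N_1$ equations of bidegree at most $(2\Delta,1)$ and $2d$ of bidegree at most $(2\Delta,2)$. The number of nondegenerate solutions is therefore at most
$$\binom{N_1+2d}{2d}(4\Delta)^{2d}\le(C\Delta\ell^4)^{2d}.$$
Lemma 4 and (3) give $S\le\ell^{Cd}$.

*Step 4: the covering.* Choose $z_1,z_2,\dots$ successively. Let $z_i$ minimize $U$ among those points of $[-1,1]^d$ whose $f$-image is at distance at least $\sqrt d$ from all earlier images. The process stops after at most $e^{\ell d}$ points. For any $z$, the first $z_i$ that excludes it satisfies $|f(z)-f(z_i)|^2<d$ and $U(z_i)\le U(z)$.

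The points $\Phi(z_i)$ are $\ell\sqrt d$-separated. A standard Gaussian centered at one of them leaves its Voronoi cell with probability at most $e^{\ell d-\ell^2d/8}\le1/2$. Integrating over the cells gives $\sum_ie^{-U(z_i)}\le2S$. Take $\omega_i\propto e^{-U(z_i)}$ and use (1). **(End of Proof)**

### 4.4 Proof of Theorem 2

**(Proof):** Divide $(0,1)$ into intervals on which $\ln\{w_i/(1-w_i)\}$ varies by $1/\Delta$. Let $Q$ be the product cell containing $w$, and let $p_Q$ be the distribution at its center. Discard outcomes whose probability is identically zero. The coefficients of the model are nonnegative, so each $p(x|w)$ varies on $Q$ by a factor of at most $e$.

The half-widths of $Q$ satisfy $w_i(1-w_i)/(C\Delta)\le r_i\le1$, and each beta density varies on an interval by a bounded factor. Hence
$$\mathbb E_w\sum_i\ln(1/r_i)\le d\ln\Delta+Cd,\qquad-\mathbb E_w\ln\varphi(Q)\le d\ln\Delta+Cd.\tag{4}$$

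Identify $Q$ affinely with $[-1,1]^d$ and put
$$f(z)=\Big(\sqrt n\,p(x|z)/\sqrt{p_Q(x)}\Big)_x .$$
This is a polynomial map of degree at most $\Delta$, with $|f|\le e\sqrt n$ on the cube. The matrix $f'^\top f'$ lies between $e^{-1}$ and $e$ times $n\operatorname{diag}(r)I\operatorname{diag}(r)$. Thus
$$\Lambda-\sum_i\ln(1/r_i)-d/2\le\ln J_f\le\Lambda+d/2.\tag{5}$$
Write $\ell=2+\Delta+\ln(nd)$.

*Upper bound.* Apply Lemma 5 in each cell and put $m_Q=\sum_i\omega_ip_{z_i}^n$. Bounding KL by the $\chi^2$ divergence gives $n\,\mathrm{KL}(p_z\|p_{z_i})\le e|f(z)-f(z_i)|^2$. Therefore, for every $z$,
$$\mathrm{KL}(p_z^n\|m_Q)\le\ln J_f(z)+Cd\ln\ell.\tag{6}$$
Let $m=\sum_Q\varphi(Q)m_Q$, and let $Z$ be the marginal likelihood under $\varphi$. By (5) and (6),
$$F(w)-\Lambda(w)\le-\ln\varphi(Q)+Cd\ln\ell+\mathbb E[\ln(m/Z)\mid w].$$
The last term is at most $\mathbb E[m/Z\mid w]$, which has prior mean one. With (4), this yields $\mathbb E_w(F-\Lambda)_+\le Cd\ln\ell$.

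*Lower bound.* The mean $\mathbb E_wF$ is the mutual information between $w$ and $X^n$. It is at least the average of $\mathrm{MI}_Q$, the mutual information under the prior conditioned on $Q$. By (6), $\mathrm{MI}_Q\le Cd\ell$.

Fix $Q$, and let $\hat p$ be the predictive distribution under the conditioned prior. The increments of mutual information are nonincreasing in the sample size, so
$$n\,\mathbb E\,\mathrm{KL}(p_z\|\hat p)\le\mathrm{MI}_Q .$$
Both $p_z$ and $\hat p$ are at most $e\,p_Q$, and KL dominates the squared Hellinger distance. Thus $\hat f=\sqrt n\,\hat p/\sqrt{p_Q}$ satisfies
$$\mathbb E|f(z)-\hat f|^2\le4e\,\mathrm{MI}_Q\le Cd\ell .$$

Compare the posterior of $z$ with the density proportional to $J_f(z)e^{-|f(z)-\hat f|^2/\ell}$. By Lemma 4 and the ordinary Bézout theorem, the normalizing constant is at most $\Delta^d(C\ell)^{d/2}$. Gibbs' inequality then bounds the conditional differential entropy of $z$ given $X^n$ by $-\mathbb E\ln J_f+Cd\ln\ell$.

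The conditioned prior density of $z$ is at most $C^d$, so its entropy is at least $-Cd$. Hence $\mathrm{MI}_Q\ge\mathbb E\ln J_f-Cd\ln\ell$. Averaging over $Q$ and using (4) and (5) gives $\mathbb E_w(\Lambda-F)\le Cd\ln\ell$.

The identity $|F-\Lambda|=2(F-\Lambda)_++(\Lambda-F)$ finishes the proof. **(End of Proof)**

## 5 Errors in Large Two-Layered Bayesian Networks

### 5.1 Model Settings

We consider the network of [3, Section 5]. Its hidden nodes are independent, with $\Pr(y_i=0)=a_i$, and each observable node has a full CPT with entries $b_{ym}$. The priors are $a_i\sim\mathrm{Beta}(\eta_1,\eta_1)$ and $b_{ym}\sim\mathrm{Beta}(\eta_2,\eta_2)$, for any fixed $\eta_1,\eta_2>0$.

Encode $x\in\{-1,1\}^M$ and put $\beta_{ym}=2b_{ym}-1$. Then $p(x|w)=2^{-M}P(x)$, where
$$P=\sum_y\alpha_yL_{\beta_y},\qquad\alpha_y=\prod_ia_i^{1-y_i}(1-a_i)^{y_i},\qquad L_\beta(x)=\prod_m(1+\beta_mx_m).$$
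We call $y$ a *row* and $\alpha_y$ its *weight*. The true network has $d=K^*+2^{K^*}M$ and $\Delta=K^*+M$.

### 5.2 Asymptotic Errors

In the following definitions, $a$ and $\beta$ are single draws from these priors, $h$ is the binary entropy in nats, and $h^{-1}$ takes values in $[0,1/2]$. Put
$$\mu=-\mathbb E\ln a,\qquad\psi(\theta)=\mathbb E\ln\frac{(1+\beta)^{1+\theta}+(1-\beta)^{1+\theta}}2,\qquad\gamma(t)=\mathbb E\ln(1+t\beta^2).$$
For $0\le\kappa<1$, put
$$\Omega(\theta)=\kappa\,\mathbb E\ln\{a^\theta+(1-a)^\theta\}+\ln\mathbb E(1+\beta)^\theta,\qquad g=\inf_{0<\theta\le1}\frac{\Omega(\theta)}\theta,$$
$$\rho=\max\{\psi'(0),\ \mu\kappa+g\},\qquad\Gamma=\min_{t\ge1}\{\gamma(t)-h^{-1}(\kappa\ln2)\ln t\},$$
$$\mathcal E(\kappa)=\max\Big\{\max_{0\le\theta\le1}\big(\theta\rho-\psi(\theta)\big),\ \rho-\Gamma\Big\}.\tag{7}$$
For $\kappa>1$, put $\mathcal E(\kappa)=\infty$. Note that $\mathcal E(0)=0$.

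**Theorem 6.** Let $M\to\infty$ with
$$K^*/M\to\kappa\in(0,\infty),\qquad K_t/M\to\kappa_t,\qquad(\ln n)/M\to\nu<\infty,\qquad K=o(d).$$
Assume that neither $\kappa$ nor $\kappa-\kappa_t$ equals one. Then the following limits hold in $L^1$ over the true parameter:
$$\frac{2n}{dM}D\to\min\{(\nu-\mu\kappa)_+,\ \mathcal E(\kappa)\}\qquad(D=D_{n1},D_{r1},D_{r2}),$$
$$\frac{2n}{dM}D\to\big(\nu-\mu\kappa-\mathcal E(\kappa-\kappa_t)\big)_+-\big(\nu-\mu\kappa-\mathcal E(\kappa)\big)_+\qquad(D=D_{n2},D_{r3}).$$

**Example.** For uniform priors,
$$\mu=1,\qquad\psi'(0)=\ln2-\tfrac12,\qquad\psi'(1)=\tfrac{\pi^2}{16}+\ln2-1 .$$
If $2\ln2-1\le\kappa\le3/4$, then $g=0$ and the minimum defining $\Gamma$ is at $t=1$. Hence
$$\mathcal E(\kappa)=\kappa+2-\ln2-\pi/2 .$$
For $K^*=M/2$ and $\nu\ge0.737$, the joint error is approximately $0.118\,dM/n$.

### 5.3 Proof of Theorem 6

By Corollary 3, it suffices to locate most eigenvalues of the Fisher matrices.

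**Lemma 7.** Consider a network drawn from the prior with $K'$ hidden nodes, where $K'/M\to\kappa\ge0$ and $\kappa\ne1$. Let $\lambda$ be a uniformly chosen eigenvalue of the Fisher matrix of $p(x|w)$ with respect to $b$. Then
$$-M^{-1}\ln\lambda\to\mu\kappa+\mathcal E(\kappa)\quad\text{in probability}.$$

For $\kappa>1$ this is immediate, since the rank is at most $2^M=o(2^{K'})$. Assume $\kappa<1$, and put $k=2^{K'}$ and $r=\kappa\ln2$. Condition on a sequence $a_1,a_2,\dots$ for which the strong law of large numbers holds for the functions used below.

Let $u$ be the uniform measure on $\{-1,1\}^M$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal T$ be the set of vectors $\beta$ for which the empirical distribution function of the $|\beta_m|$ is uniformly within $M^{-1/4}$ of its mean. This set is invariant under permutations and sign changes. By the Dvoretzky–Kiefer–Wolfowitz inequality, its probability is at least $1-2e^{-2\sqrt M}$. For continuous $\phi$ on $[0,1]$, uniformly on $\mathcal T$,
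$$\sum_m\phi(|\beta_m|)=M\,\mathbb E\phi(|\beta|)+o(M).$$

We record four elementary facts.

**(a)** We have $r\le\rho$. This is clear if $r\le\psi'(0)$. Otherwise, the arithmetic–geometric mean inequality and the tangent of $\ln\mathbb E(1+\beta)^\theta$ at $\theta=1$ give
$$\Omega(\theta)\ge r-\theta\mu\kappa-(1-\theta)\psi'(0)\ge\theta(r-\mu\kappa).$$

**(b)** Let $\sigma(t)=\mathbb E[t\beta^2/(1+t\beta^2)]$, which increases strictly to one. The minimizer $t_0$ in the definition of $\Gamma$ is $1$ if $\sigma(1)\ge h^{-1}(r)$. Otherwise it solves $\sigma(t_0)=h^{-1}(r)$. In both cases,
$$h^{-1}(r)\le\sigma(t_0)<1/2,\qquad\Gamma=\gamma(t_0)-\sigma(t_0)\ln t_0 .$$

**(c)** For scalar $\beta$, let $V_t(x)\propto(1+\sqrt t\beta x)^2$ on $\{-1,1\}$, and put
$$\psi_t(\tau)=\mathbb E\ln\sum_xV_t(x)(1+\beta x)^\tau .$$
Then $\psi_1'(0)=\psi'(1)$ and $\psi_t'(0)\le h(\sigma(t))$. To see the inequality, write $V_t(x)=(1+cx)/2$ and $v=t\beta^2/(1+t\beta^2)$, so that $c^2=4v(1-v)$. Gibbs' inequality and two uses of $\ln2-h(\frac{1+c}2)\le c^2\ln2$ give
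$$\sum_xV_t(x)\ln(1+\beta x)\le\ln2-h\big(\tfrac{1+c}2\big)\le4v(1-v)\ln2\le h(v).$$
Now apply Jensen's inequality.

Consequently, if $\rho<\psi'(1)$, then $t_0=1$ and $\mathcal E$ is the first term in (7). If $\rho\ge\psi'(1)$, then $r>0$, $\mathcal E=\rho-\Gamma$, and $\psi_{t_0}'(0)\le\rho$.

**(d)** Let $r>0$ and $\epsilon>0$. Take $s_0=\lceil\sigma_0M\rceil$ with $\sigma_0<h^{-1}(r)$ sufficiently close to $h^{-1}(r)$. Let $\Pi$ project onto the monomials $x^S$ with $|S|\ge s_0$. For large $M$, its corank is at most $e^{(r-c)M}$ for some $c>0$, while $\binom M{s_0}\ge e^{(r-\epsilon)M}$. Writing $\partial_m=\partial/\partial\beta_m$, we have on $\mathcal T$
$$\|\Pi L_\beta\|^2,\ \|\Pi\partial_mL_\beta\|^2\le t_0^{1-s_0}\prod_i(1+t_0\beta_i^2)\le e^{(\Gamma+\epsilon)M}.$$

The next lemma follows the computation for Derrida's random energy model [21].

**Lemma 8.** For $\epsilon>0$ there is $c>0$ such that $\Pr(P(x)>e^{(g+\epsilon)M})\le e^{-cM}$ for every $x$ and large $M$. If $\kappa>0$, then $\min_xP(x)\ge e^{(g-\epsilon)M}$ with probability tending to one.

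**(Proof):** Fix $x$. The variables $W_y=\alpha_yL_{\beta_y}(x)$ are independent, and $\sum_y\mathbb EW_y^\theta=e^{M\Omega(\theta)+o(M)}$. The first claim follows from $P(x)^\theta\le\sum_yW_y^\theta$ and Markov's inequality, with $\theta$ chosen so that $\Omega(\theta)/\theta<g+\epsilon$.

For $\kappa>0$, the function $\Omega-\theta\Omega'$ decreases strictly from $r>0$. Let $\theta_*$ be its zero in $(0,1]$, or $1$ if there is none. Then
$$g=\Omega(\theta_*)/\theta_*=\Omega(\theta_*)+(1-\theta_*)\Omega'(\theta_*).$$

Take $0<\theta<\theta_*$ and tilt the law of $(y,\beta_y)$ by $W_y^\theta$. Under the tilted law, $\ln W_y$ has mean $M\Omega'(\theta)+o(M)$ and variance $O(M)$. Undoing the tilt shows that the expected number of rows with $\ln W_y$ within $M^{2/3}$ of this mean is $e^{M(\Omega-\theta\Omega')+o(M)}$, which is exponentially large.

By Chernoff's bound, the number of such rows is at least half its mean, except with doubly exponentially small probability. Take a union bound over $x$, and choose $\theta$ close to $\theta_*$. **(End of Proof)**

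We next construct functions that respond to one row and hardly to the others.

**Lemma 9.** Given $\epsilon,c_1>0$, there are $c>0$ and, for large $M$, an orthogonal projection $\Pi$ of corank at most $e^{(r-c)M}$ with the following property. Let $u(B)\le e^{-c_1M}$. For all $\beta$ outside a set of probability $o(1)$, uniformly in $B$, there is a function $\chi$ vanishing on $B$ such that

1. $\langle\chi,\Pi L_\beta\rangle=1$;
2. $\langle\chi^2,e^{\rho M}+L_\beta\rangle\le e^{(\mathcal E+\epsilon)M}$;
3. $\mathbb E_{\beta'}[\langle\chi,\Pi L_{\beta'}\rangle^2\mathbf 1_{\mathcal T}(\beta')]\le e^{-(r+c)M}$ for an independent row $\beta'$.

**(Proof):** We may assume $\beta\in\mathcal T$.

*Case 1: $\rho<\psi'(1)$.* Take $\Pi=\mathrm{Id}$. By (c), there is $\theta\in(0,1)$ with $\rho':=\psi'(\theta)>\rho$ and $\theta\rho'-\psi(\theta)<\mathcal E+\epsilon$.

Under the product measure $V\propto L_\beta^{1+\theta}u$, the variable $\ln L_\beta$ has mean $M\rho'+o(M)$ and variance $O(M)$. The average of $V(B)$ over the signs of $\beta$ is $u(B)$. Let $A$ consist of the points outside $B$ where $\ln L_\beta$ is within $M^{2/3}$ of its mean. Then $V(A)\ge1/2$ with probability $1-o(1)$. Put
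$$\chi=L_\beta^\theta\mathbf 1_A/\langle L_\beta^{1+\theta},\mathbf 1_A\rangle .$$
Property 1 holds, and
$$0\le\chi\le e^{(\theta\rho'-\psi(\theta))M+o(M)},\qquad\langle\chi,1\rangle=e^{-\rho'M+o(M)}.$$
These bounds give Property 2. Hölder's inequality gives $0\le\langle\chi,L_{\beta'}\rangle\le e^{o(M)}$ for $\beta'\in\mathcal T$. Since $\mathbb E_{\beta'}\langle\chi,L_{\beta'}\rangle=\langle\chi,1\rangle$ and $\rho'>r$, Property 3 follows.

*Case 2: $\rho\ge\psi'(1)$.* Put $\rho'=\rho+\epsilon/2$. By (c), there are $\tau>0$ and $0<c_0<c_1/5$ with $\psi_{t_0}(\tau)<\tau\rho'-5c_0$. Choose $t>t_0$ so close to $t_0$ that
$$\psi_t(\tau)<\tau\rho'-5c_0,\qquad\sigma(t)<1/2,\qquad\Gamma_t:=\gamma(t)-\sigma(t)\ln t>\Gamma-\min\{c_0,\epsilon/4\}.$$
Take $\Pi$ from (d), with $c_0$ in place of $\epsilon$.

Write $e_s=\sum_{|S|=s}\beta^{2S}$. The normalized numbers $t^se_s$ form the distribution of a sum of independent Bernoulli variables with mean $M\sigma(t)+o(M)$. Choose the most probable $s$ within $M^{2/3}$ of this mean. Then $s\ge s_0$ and $e_s=e^{M\Gamma_t+o(M)}$. Put
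$$\chi_0=e_s^{-1}\sum_{|S|=s}\beta^Sx^S .$$
We have $\langle\chi_0,\Pi L_\beta\rangle=1$ and $\|\chi_0\|^2=1/e_s$.

By Cauchy's formula, $e_s\chi_0$ is the average of $z^{-s}L_{z\beta}$ over $|z|=\sqrt t$. Each coordinate factor of $\langle|L_{z\beta}|^2,L_\beta^\tau\rangle$ is largest at $z=\sqrt t$. Hence
$$\langle\chi_0^2,L_\beta^\tau\rangle\le e_s^{-1}e^{M\psi_t(\tau)+o(M)}.$$
The average of $\langle\chi_0^2,\mathbf 1_B\rangle$ over the signs of $\beta$ is $u(B)/e_s$. Let $\chi_1$ be the restriction of $\chi_0$ to $B\cup\{L_\beta>e^{\rho'M}\}$. With probability $1-o(1)$, Markov's inequality gives
$$\|\chi_1\|^2\le e_s^{-1}e^{-5c_0M+o(M)}\le e^{-(\Gamma+4c_0)M+o(M)}.$$
By (d), $\langle\chi_1,\Pi L_\beta\rangle=o(1)$. Therefore
$$\chi=\frac{\chi_0-\chi_1}{1-\langle\chi_1,\Pi L_\beta\rangle}$$
vanishes on $B$ and satisfies Properties 1 and 2.

For Property 3, sign symmetry makes the monomials $\beta'^S$ orthogonal on $\mathcal T$. Their second moments $q_{|S|}=\mathbb E[\beta'^{2S}\mathbf 1_{\mathcal T}]$ decrease with $|S|$. Summing over all sets of a given size yields
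$$q_s\le e^{M\Gamma_t+o(M)}\Big/\binom Ms,\qquad q_{s_0}\le e^{(\Gamma+2c_0-r)M}.$$
The second moment contributed by $\chi_0$ is $q_s/e_s\le e^{-Mh(\sigma(t))+o(M)}$, and $h(\sigma(t))>r$. The second moment contributed by $\chi_1$ is at most $q_{s_0}\|\chi_1\|^2\le e^{-(r+2c_0)M+o(M)}$. **(End of Proof)**

**(Proof of Lemma 7):** Write $L_j=L_{\beta_j}$. Up to a factor of four, the Fisher matrix has entries
$$\alpha_j\alpha_l\,\langle\partial_mL_j,\ \partial_{m'}L_l/P\rangle .$$

Call a row *regular* if $\ln\alpha_j$ is within $M^{2/3}$ of its average over all rows. By Chebyshev's inequality, all but $o(k)$ rows are regular. Their weights are $e^{-\mu\kappa M+o(M)}$.

Keep only the indices $(j,m)$ for which $j$ is regular, $1/M\le|\beta_{jm}|\le1-1/M$, and $\beta_j$ and all its one-coordinate deletions lie in $\mathcal T$ in their respective dimensions. This removes $o(kM)$ indices in expectation. By interlacing, it suffices to study the remaining principal submatrix. Below, "most" means all but $o(kM)$, in probability.

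*Upper bound on the eigenvalues.* We have $|\partial_mL_j|\le ML_j$ and $\alpha_jL_j\le P$. For $0\le\theta\le1$, each diagonal entry is thus at most
$$M^2\alpha_j\langle L_j,(\alpha_jL_j/P)^\theta\rangle .$$
If $\rho=\psi'(0)$, then $\mathcal E=0$, and $\theta=0$ gives the required bound on the trace.

Otherwise $\kappa>0$ and $\rho=\mu\kappa+g$. By Lemma 8, each diagonal entry is at most $e^{-(\mu\kappa+\theta\rho-\psi(\theta)-2\epsilon)M}$. The matrix is also dominated by $e^{-(g-\epsilon)M}$ times the Gram matrix of the functions $\alpha_j\partial_mL_j$. By (d), this dominating matrix is the sum of a matrix of rank $o(k)$ and a positive semidefinite matrix with diagonal entries at most $e^{-(\mu\kappa+\rho-\Gamma-3\epsilon)M}$.

The resulting trace bounds show that most eigenvalues are at most $e^{-(\mu\kappa+\mathcal E-4\epsilon)M}$.

*Lower bound on the eigenvalues.* Let $B$ be the set where the irregular rows contribute more than $e^{(g+\epsilon)M}$ to $P$. It is independent of the regular rows. By Lemma 8, $u(B)$ is exponentially small with probability tending to one, and we condition on the irregular rows.

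Apply Lemma 9 in the $M-1$ coordinates other than $m$, to the vector $\beta_{j,-m}$ and the projection of $B$. This gives functions $\chi_{jm}(x_{-m})$ for most indices. Discard the other indices, and put
$$\phi_{jm}=(x_m-\beta_{jm})\chi_{jm},\qquad f_{jm}(\beta')=(\beta_m'-\beta_{jm})\langle\chi_{jm},\Pi L_{\beta'_{-m}}\rangle .$$

Let $W$ have entries $\partial_{m'}f_{jm}(\beta_l)$. By Property 1, its blocks with $l=j$ are identity matrices. Since $f_{jm}$ is affine in each coordinate, $2\beta'_{m'}\partial_{m'}f_{jm}$ is the difference of its values before and after changing the sign of $\beta'_{m'}$. Property 3 therefore gives
$$\mathbb E\|W-\mathrm{Id}\|_{\rm HS}^2\le(kM)^2e^{-(r+c)M+o(M)}=o(kM).$$

The matrix $\widetilde W$ with entries $\langle\phi_{jm},\partial_{m'}L_l\rangle$ differs from $W$ by a matrix of rank at most $2M\operatorname{corank}\Pi=o(kM)$. So most singular values of $\widetilde W$ are at least $1/2$.

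Factor $\widetilde W=A_1^\top A_2$, where the columns of $A_1$ are $\sqrt P\,\phi_{jm}$ and those of $A_2$ are $\partial_mL_j/\sqrt P$, regarded as elements of $L^2(u)$. We bound $\langle\phi_{jm}^2,P\rangle$ by splitting $P$ into three parts:

- the irregular rows contribute at most $e^{(\rho-\mu\kappa+\epsilon)M}$ on the support of $\phi_{jm}$;
- the regular rows other than $j$ contribute at most $e^{(r-\mu\kappa)M+o(M)}$ in mean, and $r\le\rho$;
- row $j$ contributes $\alpha_jL_j$.

Property 2 now gives $\mathbb E\|A_1\|_{\rm HS}^2\le kMe^{(\mathcal E-\mu\kappa+3\epsilon)M}$. Thus most squared singular values of $A_1$ are at most $e^{(\mathcal E-\mu\kappa+4\epsilon)M}$.

By the inequality $s_{i+j-1}(A_1^\top A_2)\le s_i(A_1)s_j(A_2)$, most eigenvalues of $A_2^\top A_2$ are at least $\frac14e^{(\mu\kappa-\mathcal E-4\epsilon)M}$. Multiplying on both sides by the weights shows that most Fisher eigenvalues are at least $e^{-(\mu\kappa+\mathcal E+5\epsilon)M}$. **(End of Proof)**

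**(Proof of Theorem 6):** The remainder in Corollary 3 is $O(d\ln M)+O(KM)=o(dM)$.

Each Fisher matrix is dominated by the complete-data one, which is diagonal with entries $1/\{a_i(1-a_i)\}$ and $\alpha_y/\{b_{ym}(1-b_{ym})\}$. Taking Schur complements shows that deleting the $K^*$ coordinates $a_i$ changes $\Lambda_A$ by $O(M^2)=o(dM)$ in mean.

The $b$-block of $I_{XY_{11}}$ is block diagonal, with one block for each value $v$ of the target. That block is $\Pr(y^{(11)}=v)$ times the Fisher matrix of a network with $K^*-K_t$ hidden nodes. For uniformly chosen $v$, we have $-M^{-1}\ln\Pr(y^{(11)}=v)\to\mu\kappa_t$ in probability. By Lemma 7, a uniformly chosen eigenvalue $\lambda$ therefore satisfies
$$M^{-1}\ln(1+n\lambda)\to\big(\nu-\mu\kappa-\mathcal E(\kappa-\kappa_t)\big)_+$$
in probability.

Also $\lambda\le\max_{y,m}1/\{b_{ym}(1-b_{ym})\}$. The logarithm of this bound is a maximum of $e^{O(M)}$ variables with exponential tails, so it has second moment $O(M^2)$. The convergence thus holds in $L^1$, and $2\Lambda_{XY_{11}}/(dM)$ has the same limit.

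The choices $K_t=0$ and $K_t=K^*$ give the limits for $\Lambda_X$ and $\Lambda_{XY_1}$. Subtraction proves the theorem. **(End of Proof)**

## 6 Discussion

### 6.1 Phases of the Error

At the scale $dM$, complete data begin to determine a typical CPT row at $\nu=\mu\kappa$. Observable data do so only at $\nu=\mu\kappa+\mathcal E(\kappa)$. Between these points, the total joint error $nD$ grows like $\frac d2\ln n$, even without redundancy. After the second point it is constant to leading order. Redundant nodes do not affect this picture as long as there are $o(d)$ of them.

After the second point, the error for a partial target is proportional to $\mathcal E(\kappa)-\mathcal E(\kappa-\kappa_t)$. This quantifies the monotonicity in the target dimension observed in [3]. Once $\mathcal E(\kappa-\kappa_t)=0$, the remaining dimensions can be estimated at no further leading cost.

The two terms of (7) have different origins. The first measures how rarely a row stands out from the contribution of the other rows. It has the form of the resolvability exponents of [22]. The second arises because there are too few low-order moments to determine all rows, so weaker high-order moments must be used.

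### 6.2 Sharpness and Scope

The factor $d\ln\Delta$ in Theorem 2 cannot be removed. Let an observation consist of a uniform index $i\le d$ and a coin with success probability
$$B(w_i)=\sum_{j=0}^\Delta\Big(\frac12+\frac14\cos\frac j{\sqrt\Delta}\Big)\binom\Delta jw_i^j(1-w_i)^{\Delta-j}.$$
Take the uniform prior, $\Delta\ge2$ and $n\ge d$. Coding the $d$ coins separately gives $\mathbb E_wF\le\frac d2\ln(n/d)+Cd$.

On the other hand, $B(b)=\frac12+\frac14\operatorname{Re}(1-b+be^{\mathrm i/\sqrt\Delta})^\Delta$. So $B'$ is the real part of a function whose modulus and phase velocity are both of order $\sqrt\Delta$. Hence $\int_0^1\ln|B'|\ge\frac12\ln\Delta-C$, and
$$\mathbb E_w(\Lambda-F)\ge\tfrac d2\ln\Delta-Cd .$$
We do not know whether the dependence on $\ln\ln(nd)$ is needed.

Theorem 2 concerns most true parameters of the true architecture. It does not compute learning coefficients at exceptional parameters. For a small regular network, the remainder in Corollary 3 can exceed the error itself, and the classical expansion is more precise. The corollary is useful when the Fisher eigenvalues of complete and observable data differ by large factors, as in Section 5.

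## 7 Conclusions

For a typical true parameter, the regularized Fisher determinant determines the free energy of a Bayesian network at every sample size, up to a logarithmic remainder per parameter. This reduces the accuracy of latent-variable estimation to an eigenvalue problem, which we solved for large two-layered networks.

The boundary case $\kappa=1$ remains open. So does the exact order of the error in the regions where the limits in Theorem 6 vanish.
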